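\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\tau}
\newcommand{\hq}{\hat q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{\bf A Short Proof of the Limit Theorem for GMM Based On Semiparametric Quantile Regression Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we revisit the generalized method of moments estimator of Chen and Yu (2014), which fills in missing responses from a penalized spline quantile regression. We derive its consistency and asymptotic normality by evaluating the first order condition of the regression in two directions. No Bahadur representation is used and no quantile level is trimmed. Three examples show that the original theorem is false as printed. We therefore prove it with a corrected variance and with explicit regularity conditions, for the same estimator and the whole stated range of the smoothing parameter.
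\end{abstract}

\noindent{\it Key Words}: first order condition, generalized method of moments, imputation, quantile regression.

\section{Introduction}
When responses are missing at random, an imputation method that reproduces their conditional distribution lets one completed data set serve many estimation problems. Wang and Chen (2009) drew imputed values from a kernel estimate of this distribution. Chen and Yu (2014, hereafter CY) drew them from a penalized spline estimate of the conditional quantile function. They called this semiparametric quantile regression imputation (SQRI) and followed it with the generalized method of moments (GMM). Their main result, Theorem 1, asserts that the estimator is consistent and asymptotically normal. A later version appeared as Chen and Yu (2016), and Berg and Yu (2019) treated complex surveys with infinitely many imputed values. Our comments on the printed theorem concern the 2014 text only.

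The proof in CY first linearizes the fitted quantile function, by adapting the limit theorem of Yoshida (2012). This involves the inverse of a matrix of growing dimension and an exact expansion of the spline bias. The linearization is then integrated over the quantile level, with details left to a supplement. The integration is delicate, because the linearization is stated for one level at a time. Even the uniform representations of Chao et al (2017) and Belloni et al (2019) keep the level away from $0$ and $1$.

This paper has two goals. The first is a short and complete proof that never linearizes the fitted function. The second is a correct statement, since the printed one fails in three ways. (1) All units share the same $J$ random quantile levels, which creates an error of order $J^{-1/2}$. One needs $n/J\to0$, separate levels for each unit, or an extra variance term. (2) The printed variance uses the overall nonresponse rate where the conditional rate belongs. (3) The printed assumptions do not imply a root-$n$ rate, even when $n/J\to0$. We repair (1) and (2) and add regularity conditions, collected in Condition 3 of the Appendix. They allow normal errors and hold in the three univariate simulation designs of CY. We show that their H\"older exponent cannot be taken below $1/2$. We do not claim that the others are the weakest possible.

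The underlying idea has a history. The correction term for a plug-in estimator is described by Newey (1994), and perturbing a sieve estimator along a Riesz representer is the method of Shen (1997). For least squares imputation, the normal equations are used in this way by Imbens et al (2005); see Han and Ding (2026) for a recent account. Our problem differs in its loss, its penalty and its tails. (i) For the loss, Bernstein's inequality on a finite net suffices. (ii) For the penalty, we use the Cauchy--Schwarz inequality and elementary spline inequalities. (iii) For the tails, we bound the remainder at level $\tau$ by a small multiple of $1/\min(\tau,1-\tau)$, so that integration costs only a logarithm. From outside, the proof takes only textbook probability and one standard spline approximation bound.

Section 2 describes the estimator and states the results. Section 3 gives the three examples. The Appendix lists the conditions and contains the proofs in full.

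\section{The GMM Estimator Based On SQRI}
Section 2.1 sets the notation and bounds the error of the fit. Section 2.2 contains the main theorem, and Section 2.3 allows a weight matrix.

\subsection{The penalized B-spline fit}
Let $(x_i,y_i,\delta_i)$, $i\le n$, be independent copies of $(X,Y,\delta)$. Here $X\in[0,1]$, the response $Y$ is seen when $\delta=1$, and $\Pr(\delta=1|X,Y)=\pi(X)$. The parameter $\theta_0$ solves $G(\theta):=Eg(Y,X;\theta)=0$. Let $F(y|x)$ be the conditional distribution function, $q_\tau(x)$ its $\tau$-quantile, and $\sigma_\tau(x)=\partial q_\tau(x)/\partial\tau$ the reciprocal of the conditional density at that quantile. We write $P_n$ for the sample mean and $P$ for the expectation over a new observation, with fitted functions held fixed. Put $\|\phi\|_P=(P|\phi|^2)^{1/2}$, and let $\|\cdot\|_k$ be the norm of $L^k[0,1]$.

Let $B(x)$ be the vector of the $K+p$ B-splines of degree $p$, with knots $k/K$ ($k\in\mathbb Z$), that do not vanish on $(0,1)$. Let $\cS$ be their span on $[0,1]$ and $D_m$ the $m$-th difference matrix. For $s=B^Tb$ and $t=B^Tb'$ put $\ip st=(\lambda_n/n)(D_mb)^TD_mb'$. With $\psi_\tau(z)=\tau-1\{z<0\}$ and $\rho_\tau(z)=z\psi_\tau(z)$, the fit is any measurable choice of
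\begin{equation}\label{fit}
\hq_\tau\in\arg\min_{s\in\cS}\ P_n\delta\rho_\tau(Y-s(X))+\tfrac12\ip ss .
\end{equation}
Given uniform levels $\tau_1,\dots,\tau_J$, independent of each other and of the data, the estimating function is
\[
G_n(\theta)=P_n\Big\{\delta g(Y,X;\theta)+(1-\delta)\frac1J\sum_{j=1}^Jg(\hq_{\tau_j}(X),X;\theta)\Big\}.
\]

Conditions 1--3 of the Appendix are in force throughout, $n$ is large, and $J\to\infty$ at any rate. The conditions involve $\bt=\min(\tau,1-\tau)$, a H\"older exponent $\alpha\in(1/2,1]$, and an envelope $\ell_\tau=C_0\bt^{-\gamma}$ with a small $\gamma>0$. Set $\eps=K^{-(p+1)}$. Condition 1 gives
\[
\eps^2\asymp K/n,\qquad \eps\le K^{-3}.
\]
Constants $C$ do not depend on $n$, $\tau$ or the data. We write $a\lesssim b$ if $a\le Cn^{c\gamma}b$ for an absolute constant $c$. Thus $\log n\lesssim1$, and $\ell_\tau\lesssim1$ when $\bt\ge1/n$. The symbol is used finitely many times, and $\gamma$ is so small that \emph{every factor it hides is $o(K^{\alpha-1/2})$}.

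\head{Lemma 1:} Let $\{\phi_{t,u}\}$ be a nonrandom family of functions bounded by one, indexed by a set of pairs $t,u\in\cS$ of sup norm at most $n$. Suppose that
\[
|\phi_{t,u}-\phi_{t',u'}|\le\eta+1\{|Y-u'(X)|\le\eta\}\quad\text{whenever }\|t-t'\|_\infty,\ \|u-u'\|_\infty\le\eta .
\]
Then, with probability at least $1-e^{-K}$, all members satisfy $|(P_n-P)\phi|\lesssim\eps\|\phi\|_P+\eps^2$.

\medskip
We measure the error of the fit on the response scale and on the probability scale:
\[
h=h_\tau=\hq_\tau-q_\tau,\qquad e(x)=F(\hq_\tau(x)|x)-\tau,\qquad \Lambda=P(\pi he),\qquad N=\|h\|_P .
\]
Note that $he\ge0$.

\head{Lemma 2:} There is an event $\cE$ with $\Pr(\cE)\to1$ such that the following hold.

(i) On $\cE$, $\|\hq_\tau\|_1\lesssim1$ and $\|\hq_\tau\|_\infty\lesssim K$ for all $\tau\in(0,1)$.

(ii) For each $\tau$ with $\bt\ge1/n$, on $\cE$ outside an event of probability at most $e^{-K}$,
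\[
\Lambda+\bt N^2\lesssim\eps/K,\qquad N\lesssim\eps/\bt,\qquad \ip{\hq_\tau}{\hq_\tau}\lesssim\eps K^{-m}.
\]

(iii) $E\{1_\cE\int_0^1\ell_\tau^2\|h_\tau\|_\infty^2\,d\tau\}\lesssim\eps$.

\subsection{The unweighted estimator}
The estimator $\hat\theta_n$ minimizes $|G_n(\theta)|$ over $\Theta$. We omit the argument $\theta$ when it equals $\theta_0$. Let $\mu(x)=E\{g(Y,X)|X=x\}$ and $g'_\tau(x)=\dot g_y(q_\tau(x),x)$, and define
\[
\xi=\mu(X)+\frac{\delta}{\pi(X)}\{g(Y,X)-\mu(X)\},\qquad
\zeta(\tau)=E\big[\{1-\pi(X)\}\{g(q_\tau(X),X)-\mu(X)\}\big].
\]
Both $\xi$ and $\zeta(\tau_1)$ are centered and square integrable. Call their covariance matrices $V$ and $\Omega$.

\head{Lemma 3:} $G_n(\theta_0)=P_n\xi+J^{-1}\sum_{j}\zeta(\tau_j)+o_p(n^{-1/2})$.

\medskip
Lemmas 2 and 3 both come from the first order condition of (\ref{fit}). Almost surely,
\begin{equation}\label{score}
\big|P_n\delta t(X)\psi_\tau(Y-\hq_\tau(X))-\ip t{\hq_\tau}\big|\le C\eps^2\|t\|_\infty\quad\text{for all }t\in\cS,\ \tau\in(0,1).
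\end{equation}
For Lemma 2 we take $t$ close to $h_\tau$. For Lemma 3 we take $t$ close to
\[
a_\tau=\frac{1-\pi}{\pi}\,g'_\tau\,\sigma_\tau .
\]
By (\ref{score}), adding $\delta t\psi_\tau(Y-\hq_\tau)$ to the imputed term $(1-\delta)g(\hq_\tau,X)$ hardly changes its sample mean. With this choice of $t$, the first order effects of $h_\tau$ on the two terms cancel, so $\hq_\tau$ can be replaced by $q_\tau$ in their sum.

\head{Theorem 1:} Let $\Gamma=E\dot g_\theta(Y,X;\theta_0)$ and $A=(\Gamma^T\Gamma)^{-1}\Gamma^T$. Under Conditions 1--3, as $n,J\to\infty$:

(i) $\hat\theta_n\to_p\theta_0$.

(ii) If $n/J\to\kappa\in[0,\infty)$, then $\sqrt n(\hat\theta_n-\theta_0)\to_dN(0,A(V+\kappa\Omega)A^T)$.

(iii) If $n/J\to\infty$, then $\sqrt J(\hat\theta_n-\theta_0)\to_dN(0,A\Omega A^T)$.

\medskip
To compare this with the normalization of CY, let $H_n(\tau)=P(\pi\sigma_\tau^{-1}BB^T)+(\lambda_n/n)D_m^TD_m$. For a function $w(x)$ put $a^w_{n,\tau}=P(wg'_\tau B^T)H_n^{-1}(\tau)B$ and
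\[
\xi_n^w=\delta g+(1-\delta)\mu+\delta\int_0^1a^w_{n,\tau}(X)\psi_\tau(Y-q_\tau(X))\,d\tau,\qquad\Sigma_n^w=A\,{\rm Var}(\xi_n^w)A^T .
\]
The matrix $\Sigma(\theta_0)$ of CY is $\Sigma_n^w$ with the constant $w=C_p:=1-E\pi(X)$. (They take the residual from a spline approximation of $q_\tau$ that is specified only asymptotically for each fixed $\tau$. We take it from $q_\tau$ itself. In Examples 1 and 2 below, $q_\tau$ is a spline.)

\head{Corollary 1:} For $w=1-\pi$ and for $w=C_p$,
\begin{equation}\label{xiw}
\xi_n^w\to\mu+\delta(1+w/\pi)(g-\mu)\quad\text{in }L^2(P).
\end{equation}
Hence, if $n/J\to0$ and $AVA^T$ is nonsingular, $\sqrt n(\Sigma_n^{1-\pi})^{-1/2}(\hat\theta_n-\theta_0)\to_dN(0,I)$.

\medskip
This is the conclusion of Theorem 1(ii) of CY with $C_p$ replaced by $1-\pi(x)$.

\medskip\noindent\textit{Remark 1:} If each unit receives its own independent levels $\tau_{ij}$, then Theorem 1(i), the limit in (ii) with $\kappa=0$, and Corollary 1 hold for $J\to\infty$ at any rate. This is proved in Appendix D.

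\subsection{The weighted estimator}
Let $\hat\theta_n^W$ minimize $G_n^T(\theta)W_n(\theta)G_n(\theta)$ over $\Theta$, where the $W_n(\theta)$ are random symmetric matrices.

\head{Theorem 2:} Suppose that, with probability tending to one, the eigenvalues of all $W_n(\theta)$ lie in $[1/C,C]$. Suppose also that $W_n(\theta_n)\to_pW$, a fixed matrix, whenever $\theta_n\to_p\theta_0$. Then Theorem 1 holds for $\hat\theta_n^W$ with $A=(\Gamma^TW\Gamma)^{-1}\Gamma^TW$.

\medskip\noindent\textit{Remark 2:} For $W=V^{-1}$ and $\kappa=0$ the variance is $(\Gamma^TV^{-1}\Gamma)^{-1}$, the efficiency bound of Chen, Hong and Tarozzi (2008). We do not study the kernel estimator of the variance proposed by CY, which also uses the constant $C_p$.

\section{Counterexamples to the Printed Statement}
In this section $X$ and $U$ are independent and uniform on $[0,1]$, $K\asymp n^{1/(2p+3)}$, $\lambda_n=1/n$, and $\Theta=[\theta_0-1,\theta_0+1]$. All three examples satisfy Conditions 1 and 2 of CY. In particular, their Condition 1(g) asks that $1/\lambda_n$ exceed an eigenvalue which here is $O(K)$.

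\head{Example 1 (shared levels).} Let $Y=U$, $g=y-\theta$ and $\pi=1/2$. Then $\zeta(\tau)=(\tau-1/2)/2$ and $\Omega=1/48$. If $J\to\infty$ with $J=o(n)$, Theorem 1(iii) shows that $\sqrt n(\hat\theta_n-\theta_0)$ is not bounded in probability. The printed variance stays bounded, by (\ref{xiw}).

\head{Example 2 (the variance).} Keep $Y$ and $g$, and take $J=n^2$ and $\pi(x)=(1+2x)/4$. The true limiting variance is $V=E(1/\pi)/12$. By (\ref{xiw}), the printed one tends to $V'=\{1+C_p+C_p^2E(1/\pi)\}/12$. Jensen's inequality gives
\[
12(V-V')=(1+C_p)\{E(\pi)E(1/\pi)-1\}>0 .
\]

\head{Example 3 (smoothness in $x$).} Let $Y=X^{p+1}+U$, $\pi=1/2$, $J=n^2$ and $g=v(x)y-\theta$. For each $\beta\in(0,1/2)$ there is a $v\in C^\beta$ for which $\hat\theta_n$ is not root-$n$ consistent. To see this, put $\bar q=J^{-1}\sum_j\hq_{\tau_j}$ and
\[
Z_n(v)=\sqrt nG_n(\theta_0)=\sqrt n\{(P_n-P)\delta vY+P_n(1-\delta)v\bar q-\tfrac12P(vY)\}.
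\]
The estimator is the point of $\Theta$ nearest to $\theta_0+Z_n(v)/\sqrt n$, so it suffices to refute that $Z_n(v)=O_p(1)$ for every $v\in C^\beta$. A pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous (Rudin 1991, Theorem 2.6). Applied to convergence in probability, this would give $Z_n(v_n)\to_p0$ whenever $\|v_n\|_{C^\beta}\to0$.

Let $\varphi$ be the $1$-periodic extension of the $(p+1)$-th derivative of a smooth nonnegative bump in $(0,1)$, and let $v_n(x)=K^{-1/2}\varphi(Kx)$. Then $\|v_n\|_{C^\beta}\to0$, $v_n$ is orthogonal to $\cS$, and $|P(v_nY)|\asymp K^{-p-3/2}\asymp n^{-1/2}$. The first term of $Z_n(v_n)$ has variance $O(1/K)$. Given the $\delta_i$, the respondents and the levels, the second has mean zero and variance at most $C\|\bar q\|_\infty^2/K$. This is $o_p(1)$ by Lemma 2(iii), which does not involve $g$. The third term stays away from zero, a contradiction.

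\section*{Appendix}
We begin with the conditions.

\medskip
1. Conditions on the splines: $1\le m<p$, $K\asymp n^{1/(2p+3)}$, and $0\le\lambda_n=O(n^{(p+m+1)/(2p+3)})$.

2. Conditions on the moments:
(a) $\theta_0$ is interior to $\Theta$ and is the only zero of $G$ there, $E|g(Y,X;\theta_0)|^2<\infty$, and $\Gamma$ has full column rank.
(b) The derivatives $\dot g_\theta$, $\ddot g_{\theta y}$ and $\ddot g_{yy}$ exist, the last two are bounded, and $|\dot g_\theta|\le C(1+|y|)$.
(c) $|G_n(\hat\theta_n)|\le\inf_\Theta|G_n|+o_p(n^{-1/2})$.

3. Regularity conditions:
(a) $\Theta$ is compact, and 2(b) holds on an open convex set containing it.
(b) $\pi$ and the density of $X$ are bounded away from zero on $[0,1]$.
(c) $q_\tau(x)$ is twice continuously differentiable in $\tau$, with
\[
1/C\le\sigma_\tau(x)\le\ell_\tau/\bt,\qquad|\partial_\tau\log\sigma_\tau(x)|\le\ell_\tau/\bt .
\]
(d) As functions of $x$, $q_\tau$ has $C^{p+1}$ norm at most $\ell_\tau$, and $\pi$, $g'_\tau$ and $\log\sigma_\tau$ have $C^\alpha$ norm at most $\ell_\tau$.

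Here $\alpha\in(1/2,1]$, $\ell_\tau=C_0\bt^{-\gamma}$, $C_0\ge1$ and $0<\gamma\le c_0(\alpha-1/2)/(2p+3)$. The absolute constant $c_0\le1$ is smaller than $1/c$ for every exponent $c$ hidden in a symbol $\lesssim$. In particular $\gamma\le1/14$.

\medskip
Conditions 1 and 2 are those of CY, slightly relaxed and without their eigenvalue restriction on $\lambda_n$. We read their $K=O(n^{1/(2p+3)})$ as an exact order, since their bias calculation needs a lower bound on $K$. Condition 3 is the addition. The last bound in 3(c) is a weak form of the condition of Cs\"org\H o and R\'ev\'esz (1978). The requirements on $q_\tau$ and $\sigma_\tau$ hold for $Y=v_0(X)+v_1(X)Z$ with $v_0,v_1\in C^{p+1}$ and $v_1>0$, when $Z$ is independent of $X$ and is uniform, normal, logistic, exponential, lognormal, or Student with enough degrees of freedom.

\subsection*{A: Elementary Facts and Proof of Lemma 1}
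\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\head{Splines.} Put $\omega=\lambda_nK^{1-2m}/n$, so that $\omega\le C\eps K^{-m}$. For $t\in\cS$ and $k=1,2$,
\begin{equation}\label{spl}
\|t\|_\infty\le CK^{1/k}\|t\|_k,\qquad\|t^{(m)}\|_2\le CK^m\|t\|_2,\qquad\ip tt\asymp\omega\|t^{(m)}\|_2^2 .
\end{equation}
These follow by rescaling each knot interval and using the equivalence of norms on polynomials of fixed degree. The last also uses that $(B^Tb)^{(m)}$ has B-spline coefficients $\pm K^mD_mb$. Taylor's formula gives
\begin{equation}\label{sob}
\|t\|_\infty\le C(\|t\|_1+\|t^{(m)}\|_2).
\end{equation}
Every $f\in C^{p+1}[0,1]$ has an approximation $f^*\in\cS$ with $\|(f-f^*)^{(j)}\|_\infty\le CK^{j-p-1}\|f^{(p+1)}\|_\infty$ for $0\le j\le p$ (de Boor and Fix 1973).

\head{The first order condition.} Zero is a subgradient of (\ref{fit}) at $\hq_\tau$. So there are $v_i\in[\tau-1,\tau]$, equal to $\psi_\tau(y_i-\hq_\tau(x_i))$ unless the residual is zero, with $n^{-1}\sum_i\delta_iv_it(x_i)=\ip t{\hq_\tau}$ for all $t\in\cS$. Given the covariates, any $K+p+1$ responses have a joint density, and so almost surely avoid a given subspace of dimension at most $K+p$. Hence no spline interpolates more than $K+p$ observations, and (\ref{score}) follows. This argument goes back to Koenker and Bassett (1978).

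\head{The two scales.} For $\bt\ge1/n$ and every $x$, whatever the value of $\hq_\tau(x)$,
\begin{equation}\label{calc}
e^2\le Che,\qquad|h-\sigma_\tau e|\lesssim he/\bt,\qquad\bt h^2\lesssim(1+|h|)he .
\end{equation}
The first holds because the conditional density is bounded. For the others put $\eta=\bt/(4\ell_\tau)$, so that $3\sigma_\tau\le1/\eta\lesssim1/\bt$. By 3(c), $|\log(\sigma_v/\sigma_\tau)|\le|v-\tau|/\eta$ when $|v-\tau|\le\eta$. If $|e|\le\eta$, then $h=\int_\tau^{\tau+e}\sigma_v\,dv$, which gives $|h-\sigma_\tau e|\le2he/\eta$ and $h^2\le3\sigma_\tau he$. If $|e|>\eta$, then $|h|\ge\sigma_\tau\eta/3$, so $\sigma_\tau|e|\le3he/\eta$, and also $|h|\le he/\eta$. In both cases (\ref{calc}) follows.

\head{Proof of Lemma 1.} Let $\eta=n^{-2}$. By a comparison of volumes, the index set contains an $\eta$-net with at most $(3n^3)^{2(K+p)}$ points. For $|f|\le1$, Bernstein's inequality says that
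\[
|(P_n-P)f|\le\|f\|_P\sqrt{2z/n}+2z/n
\]
with probability at least $1-2e^{-z}$. Take $z=CK\log n$, so that $z/n\lesssim\eps^2$. With probability at least $1-e^{-K}$, the inequality then holds at all net points for both $\phi'=\phi_{t',u'}$ and $I'=1\{|Y-u'(X)|\le\eta\}$. Since $PI'\le C\eta$, we get $P_nI'\lesssim\eps^2$. Each member $\phi$ satisfies $|\phi-\phi'|\le\eta+I'$ at some net point. Hence $|(P_n-P)(\phi-\phi')|\lesssim\eps^2$ and $\|\phi'\|_P\le\|\phi\|_P+C/n$. \hfill$\square$

\subsection*{B: Proof of Lemma 2}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

\head{(i)} Let $\cE$ be the event that Lemma 1 holds for the family $\{\delta|t|:\|t\|_\infty=1\}$ and that all the uniform variables $F(y_i|x_i)$ lie in $[n^{-2},1-n^{-2}]$. Then $\Pr(\cE)\to1$, and on $\cE$ we have $y^+:=\max_i|y_i|\lesssim1$. For $\|t\|_\infty=1$, (\ref{spl}) gives $P\delta|t|\ge1/(CK)$, while $(P_n-P)\delta|t|=o(1/K)$. Hence $\|t\|_1\le CP_n\delta|t|$ for all $t\in\cS$.

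For $\tau\le1/2$, compare $\hq_\tau$ with the constant $-y^+$, which has no penalty:
\[
\tau P_n\delta|Y-\hq_\tau|\le P_n\delta\rho_\tau(Y-\hq_\tau)\le P_n\delta\rho_\tau(Y+y^+)\le2\tau y^+ .
\]
The factor $\tau$ cancels, so $\|\hq_\tau\|_1\le Cy^+\lesssim1$. For $\tau>1/2$ compare with $+y^+$. The sup norm bound follows from (\ref{spl}).

\head{(ii)} Drop the index $\tau$ and write $\hat\psi=\psi_\tau(Y-\hq)$. Choose $q^*\in\cS$ with $\|q-q^*\|_\infty\lesssim\eps$ and $\|q^{*(m)}\|_\infty\lesssim1$. Put $s=\hq-q^*$ and $M=1+\|s\|_\infty$. Then $|h|\lesssim M\lesssim K$, and (\ref{calc}) gives
\begin{equation}\label{NL}
\bt N^2\lesssim M\Lambda,\qquad Pe^2\le C\Lambda .
\end{equation}
Under $P$, given $X$, the variable $\hat\psi$ has mean $-e$ and second moment $\tau(1-\tau)+(1-2\tau)e\le\bt+|e|$. Since $|s-h|\lesssim\eps$,
\[
|P\delta s\hat\psi+\Lambda|\lesssim\eps\sqrt\Lambda,\qquad\|\delta s\hat\psi\|_P^2\lesssim\eps^2+Ph^2(\bt+|e|)\lesssim\eps^2+M\Lambda .
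\]
Apply Lemma 1 to the family $\{\delta t\psi_\tau(Y-u):\|t\|_\infty\le1,\ \|u\|_\infty\le n\}$. At $t=s/M$ and $u=\hq$ it gives $|(P_n-P)\delta s\hat\psi|\lesssim\eps\sqrt{M\Lambda}+M\eps^2$. Now take $t=s$ in (\ref{score}) and absorb the square root into the left side:
\begin{equation}\label{basic}
\Lambda+\ip ss\lesssim M\eps^2+|\ip s{q^*}| .
\end{equation}
We bound the last term in two ways.

First, the Cauchy--Schwarz inequality and $\ip{q^*}{q^*}\lesssim\omega$ give $\Lambda+\ip ss\lesssim M\eps^2+\omega$. Therefore $\ip\hq\hq\lesssim K\eps^2+\omega\lesssim\eps K^{-m}$. If $\omega\le M\eps^2$, then $M\Lambda\lesssim K^2\eps^2\le\eps/K$. If $\omega>M\eps^2$, then $\|s^{(m)}\|_2\lesssim1$ by (\ref{spl}), so $M\lesssim1$ by (i) and (\ref{sob}), and $M\Lambda\lesssim\omega\lesssim\eps/K$. With (\ref{NL}), this proves $\Lambda+\bt N^2\lesssim\eps/K$. By (\ref{spl}), it also gives
\begin{equation}\label{sup}
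\|h\|_\infty^2\lesssim K(N^2+\eps^2)\lesssim\eps/\bt .
\end{equation}

Second, (\ref{spl}) gives $|\ip s{q^*}|\lesssim\omega K^m\|s\|_2\lesssim\eps(N+\eps)$. If $\bt>\eps$, then $M\lesssim1$ by (\ref{sup}). So (\ref{NL}) and (\ref{basic}) give $\bt N^2\lesssim\eps^2+\eps N$, whence $N\lesssim\eps/\bt$. If $\bt\le\eps$, this bound already follows from (\ref{sup}).

\head{(iii)} Integrate (\ref{sup}) over $\bt\ge1/n$. On the exceptional events, and for $\bt<1/n$, use $\|h\|_\infty\lesssim K\ell_\tau$ from (i). Since $\int_{\bt<1/n}\ell_\tau^4d\tau\lesssim1/n$, the total is $\lesssim\eps+K^2e^{-K}+K^2/n\lesssim\eps$. \hfill$\square$

\subsection*{C: Proof of Lemma 3}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}
We may treat one coordinate of $g$ at a time. Define
\begin{align*}
\xi_\tau&=\delta g(Y,X)+(1-\delta)g(q_\tau,X)+\delta a_\tau\psi_\tau(Y-q_\tau),\\
R_\tau&=P_n\big[(1-\delta)\{g(\hq_\tau,X)-g(q_\tau,X)\}-\delta a_\tau\psi_\tau(Y-q_\tau)\big].
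\end{align*}
Then $G_n(\theta_0)=P_n\bar\xi+J^{-1}\sum_jR_{\tau_j}$, where $\bar\xi=J^{-1}\sum_j\xi_{\tau_j}$.

\head{(1) The remainder at one level.} Fix $\tau$ with $\bt\ge1/n$ and drop the index. We show that on $\cE$, outside an event of probability at most $2e^{-K}$,
\begin{equation}\label{R}
|R|\lesssim\eps K^{-\alpha}/\bt .
\end{equation}
Let $a^*$ be the spline whose $k$-th coefficient is the value of $a$ at a point of $[0,1]$ in the support of the $k$-th B-spline. By 3(b) and 3(d), $|a(x')-a(x)|\lesssim K^{-\alpha}\sigma(x)$ for $|x-x'|\le C/K$. The B-splines are nonnegative and sum to one, and neighboring coefficients of $a^*$ differ by $\lesssim K^{-\alpha}/\bt$. Hence
\begin{equation}\label{astar}
|a|+|a^*|\lesssim\sigma\lesssim1/\bt,\qquad|a-a^*|\lesssim K^{-\alpha}\sigma,\qquad\ip{a^*}{a^*}\lesssim\eps K^{m-2\alpha}/\bt^2 ,
\end{equation}
where the last bound uses $\lambda_nK/n\le C\eps K^m$. For $u\in\cS$ put
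\[
\Delta_u=(1-\delta)\{g(u,X)-g(q,X)\}+\delta\{a^*\psi_\tau(Y-u)-a\psi_\tau(Y-q)\}.
\]
Then
\[
R=-P_n\delta a^*\hat\psi+P\Delta_{\hq}+(P_n-P)\Delta_{\hq},
\]
and we bound the three terms with Lemma 2(ii).

For the first, (\ref{score}) with $t=a^*$ gives
\[
|P_n\delta a^*\hat\psi|\lesssim\ip{a^*}{a^*}^{1/2}\ip\hq\hq^{1/2}+\eps^2/\bt\lesssim\eps K^{-\alpha}/\bt .
\]

For the second, Taylor's formula and $\pi a=(1-\pi)g'\sigma$ give
\[
P\Delta_{\hq}=P(1-\pi)g'(h-\sigma e)+P\pi(a-a^*)e+O(N^2).
\]
By (\ref{calc}), $|h-\sigma e|\lesssim he/\bt$, and thus $\sigma|e|\lesssim|h|+he/\bt$. Therefore
\[
|P\Delta_{\hq}|\lesssim\Lambda/\bt+K^{-\alpha}N+N^2\lesssim\eps K^{-\alpha}/\bt .
\]

For the third, let $u$ range over the splines that obey the sup norm bound of Lemma 2(i). We have $|\dot g_y|\lesssim K$ for $|y|\lesssim K$. So the family $\{\Delta_u\}$ satisfies the hypotheses of Lemma 1 after division by a constant $\lesssim K^2/\bt$. Also $\|\hat\psi-\psi_\tau(Y-q)\|_P^2=P|e|\le C\sqrt\Lambda\lesssim K^{-2}$, so that
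\[
\|\Delta_{\hq}\|_P\lesssim KN+(K^{-1}+K^{-\alpha})/\bt\lesssim K^{-\alpha}/\bt .
\]
Lemma 1 now gives $|(P_n-P)\Delta_{\hq}|\lesssim(\eps K^{-\alpha}+\eps^2K^2)/\bt\lesssim\eps K^{-\alpha}/\bt$. This proves (\ref{R}).

\head{(2) All levels.} For every $\tau$, Lemma 2(i) gives $|g(\hq_\tau,x)-g(q_\tau,x)|\lesssim K^2\ell_\tau^2$ on $\cE$. Thus $|R_\tau|\lesssim n$ on $\cE$ if $\bt\ge1/n$, which covers the exceptional events. For $\bt<1/n$ we also use $P|a_\tau\psi_\tau(Y-q_\tau)|\le2\bt\|a_\tau\|_\infty\le C\ell_\tau^2$. Together with (\ref{R}),
\begin{equation}\label{intR}
E\Big\{1_\cE\int_0^1|R_\tau|\,d\tau\Big\}\lesssim\eps K^{-\alpha}+ne^{-K}+K^2/n\lesssim n^{-1/2}K^{1/2-\alpha}.
\end{equation}
The hidden factor is $o(K^{\alpha-1/2})$, so the left side is $o(n^{-1/2})$. It equals $E\{1_\cE J^{-1}\sum_j|R_{\tau_j}|\}$. Hence $J^{-1}\sum_jR_{\tau_j}=o_p(n^{-1/2})$.

\head{(3) The main term.} Write $Y=q_U(X)$ with $U=F(Y|X)$, and let $k(\tau)=g(q_\tau(X),X)$. Then $k'=g'_\tau\sigma_\tau$ and $|k'|\le\ell_\tau^2/\bt$, so $\bt k(\tau)\to0$ at both ends. The integration by parts familiar from L-statistics gives
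\begin{equation}\label{parts}
\int_0^1g'_\tau\sigma_\tau\psi_\tau(Y-q_\tau)\,d\tau=\int_0^U\tau k'\,d\tau-\int_U^1(1-\tau)k'\,d\tau=k(U)-\int_0^1k\,d\tau=g-\mu .
\end{equation}
Hence $\int_0^1\xi_\tau d\tau=\xi$. Also $P\xi_\tau=\zeta(\tau)$, because $P\mu=0$.

Next, $\int_0^1\|\xi_\tau\|_Pd\tau<\infty$, since $\|a_\tau\psi_\tau(Y-q_\tau)\|_P\le C\ell_\tau^2\bt^{-1/2}$ and $\int_0^1\|g(q_\tau,X)\|_P^2d\tau=Pg^2$. The law of large numbers holds for i.i.d.\ elements of a separable Banach space with integrable norm (Ledoux and Talagrand 1991, Corollary 7.10). In $L^2(P)$ it gives $\|\bar\xi-\xi\|_P\to_p0$. Chebyshev's inequality, given the levels, yields $(P_n-P)(\bar\xi-\xi)=o_p(n^{-1/2})$. Thus $P_n\bar\xi=P_n\xi+J^{-1}\sum_j\zeta(\tau_j)+o_p(n^{-1/2})$. \hfill$\square$

\subsection*{D: Proof of Theorems 1 and 2}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}
Write $\hat\theta$ for either estimator, with $W_n=W=I$ in Theorem 1. Put $r_n=n^{-1/2}+J^{-1/2}$. By Lemma 3, $G_n(\theta_0)=O_p(r_n)$, and so $G_n(\hat\theta)=O_p(r_n)$.

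Let $\hat P$ be the empirical distribution of the completed data, so that $G_n(\theta)=\hat Pg(\cdot\,;\theta)$. If $|f(y,x)|\le C(1+|y|)$ and $f$ is Lipschitz in $y$ uniformly in $x$, then
\begin{equation}\label{lln}
\hat Pf\to_pPf .
\end{equation}
Indeed, replacing each $\hq_{\tau_j}$ by $q_{\tau_j}$ changes $\hat Pf$ by at most $CJ^{-1}\sum_j\|h_{\tau_j}\|_\infty$, which is $o_p(1)$ by Lemma 2(iii). The resulting average has mean $Pf$ and variance $O(1/n+1/J)$, because $EY^2\le\int\ell_\tau^2d\tau<\infty$.

Apply (\ref{lln}) to $g(\cdot\,;\theta)-g(\cdot\,;\theta_0)$ and to $1+|y|$. It shows that $G_n\to_pG$ pointwise and that $G_n$ has Lipschitz constant $O_p(1)$. The convergence is therefore uniform on $\Theta$, and $G(\hat\theta)\to_p0$. As $G$ is continuous with a single zero in the compact set $\Theta$, we get $\hat\theta\to_p\theta_0$.

Now apply (\ref{lln}) to $\dot g_\theta(\cdot\,;\theta_0)$ and to
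\[
f_\eta=\sup_{0<|\theta-\theta_0|\le\eta}\frac{|g(\cdot\,;\theta)-g(\cdot\,;\theta_0)-\dot g_\theta(\cdot\,;\theta_0)(\theta-\theta_0)|}{|\theta-\theta_0|}.
\]
By dominated convergence, $Pf_\eta\to0$ as $\eta\to0$. So, whenever $\theta_n\to_p\theta_0$,
\[
G_n(\theta_n)=L_n(\theta_n)+o_p(|\theta_n-\theta_0|),\qquad L_n(\theta):=G_n(\theta_0)+\Gamma(\theta-\theta_0).
\]
Since $\Gamma$ has full rank, $\hat\theta-\theta_0=O_p(r_n)$.

We finish with the projection argument of Pakes and Pollard (1989). Let $|v|_W^2=v^TWv$. The point $\tilde\theta=\theta_0-AG_n(\theta_0)$ minimizes $|L_n|_W$ and lies in $\Theta$ with probability tending to one. At both $\hat\theta$ and $\tilde\theta$, the criterion $G_n^TW_nG_n$ equals $|L_n|_W^2+o_p(r_n^2)$. Hence
\[
|\Gamma(\hat\theta-\tilde\theta)|_W^2=|L_n(\hat\theta)|_W^2-|L_n(\tilde\theta)|_W^2\le o_p(r_n^2),
\]
that is, $\hat\theta-\theta_0=-AG_n(\theta_0)+o_p(r_n)$. The central limit theorem for the two independent averages in Lemma 3 gives (ii) and (iii). \hfill$\square$

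\medskip
For Remark 1, condition on the data. Then $G_n(\theta_0)$ has mean $P_n\xi+\int R_\tau d\tau$, which is $P_n\xi+o_p(n^{-1/2})$ by (\ref{intR}). Its total variance is at most $(nJ)^{-1}P_n\int|g(\hq_\tau,X)|^2d\tau$. This is $O_p(1/(nJ))$ by Lemma 2(iii), because $|g(\hq_\tau,X)-g(q_\tau,X)|\lesssim K\ell_\tau\|h_\tau\|_\infty$ on $\cE$ and $K^2\eps\le1/K$. So $G_n(\theta_0)=P_n\xi+o_p(n^{-1/2})$, and the proof above applies with $r_n=n^{-1/2}$.

\subsection*{E: Proof of Corollary 1}
Fix a coordinate of $g$ and a level $\tau$, and put $a^w=wg'_\tau\sigma_\tau/\pi$. By the normal equations, $a^w_{n,\tau}$ minimizes
\[
Q(t)=P\{\pi\sigma_\tau^{-1}(t-a^w)^2\}+\ip tt
\]
over $\cS$. The minimum tends to zero, by (\ref{astar}) with $w$ in place of $1-\pi$. It is also at most $Q(0)\le C\ell_\tau^3/\bt$. Since $\bt\sigma_\tau\le\ell_\tau$,
\[
\|(a^w_{n,\tau}-a^w)\psi_\tau(Y-q_\tau)\|_P\le C\{\ell_\tau Q(a^w_{n,\tau})\}^{1/2}.
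\]
The right side tends to zero for each $\tau$ and is bounded by the integrable function $C\ell_\tau^2\bt^{-1/2}$. Minkowski's inequality, dominated convergence and (\ref{parts}) give (\ref{xiw}). For $w=1-\pi$ the limit is $\xi$. Hence $\Sigma_n^{1-\pi}\to AVA^T$, and Theorem 1(ii) applies. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin0.5cm\itemindent-0.5cm\itemsep0pt}\small
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\it J. Econometrics} 213, 4--29.
\item Berg, E. and Yu, C. (2019). Semiparametric quantile regression imputation for a complex survey with application to the Conservation Effects Assessment Project. {\it Survey Methodology} 45(2).
\item Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. {\it Electron. J. Statist.} 11, 3272--3331.
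\item Chen, S. and Yu, C. (2014). Generalized method of moments estimator based on semiparametric quantile regression imputation. arXiv:1404.3239.
\item Chen, S. and Yu, C. L. (2016). Parameter estimation through semiparametric quantile regression imputation. {\it Electron. J. Statist.} 10, 3621--3647.
\item Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. {\it Ann. Statist.} 36, 808--843.
\item Cs\"org\H o, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. {\it Ann. Statist.} 6, 882--894.
\item de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. {\it J. Approx. Theory} 8, 19--45.
\item Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
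\item Imbens, G., Newey, W. and Ridder, G. (2005). Mean-square-error calculations for average treatment effects. Working paper.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} 46, 33--50.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. {\it Econometrica} 62, 1349--1382.
\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. {\it Econometrica} 57, 1027--1057.
\item Rudin, W. (1991). {\it Functional Analysis}, 2nd ed. McGraw-Hill.
\item Shen, X. (1997). On methods of sieves and penalization. {\it Ann. Statist.} 25, 2555--2591.
\item Wang, D. and Chen, S. X. (2009). Empirical likelihood for estimating equations with missing values. {\it Ann. Statist.} 37, 490--517.
\item Yoshida, T. (2012). Asymptotics for penalized spline estimators in quantile regression. arXiv:1209.1156.
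\end{list}
\end{document}
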